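\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight Bounds on the Support Size of Near-Optimal Strategies\\ for Randomized Max-Vertex-Coverage Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Randomized Max-Vertex-Coverage Interdiction (RMVCI), a leader protects a random independent set of one matroid on the vertices of a graph. A follower attacks an independent set of a second matroid and collects the weight of the edges covered by attacked, unprotected vertices. Wang and Wang gave a $2$-approximate strategy that mixes at most $n+1$ sets, where $n$ is the number of vertices. We determine how many sets are needed to bring the ratio down to $1+\varepsilon$. For $0<\varepsilon\le1$, the worst-case answer is $\Theta(\min\{n\varepsilon^{-2/3},n^2\})$.

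The lower bound needs no complexity assumption. It holds with unit weights, a cardinality constraint for the leader, and a partition matroid with at most two classes for the follower. For $\varepsilon\ge1/n$, it holds with cardinality constraints for both players.

For the upper bound, we show that any given strategy can be reweighted to use at most $80n\varepsilon^{-2/3}$ of its sets, keeping all protection probabilities exactly and the payoff of every attack within a factor $1\pm\varepsilon$. General matrix sparsification gives only $O(n\varepsilon^{-2})$ sets. Applied to an optimal strategy, the reweighting proves that sparse near-optimal strategies exist, although it does not find them in polynomial time.
\end{abstract}

\section{Introduction}

Randomization allows the defender of a network to spread a limited budget over many targets. Each allocation that is used with positive probability, however, is a plan that must be stored and prepared for. The number of such allocations, called the \emph{support size}, is therefore a basic measure of the complexity of a defense, and sparse strategies have been studied both in the theory of zero-sum games~\cite{Alt94,LY94,KY15} and in security applications~\cite{ACLK24}.

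The standard price of accuracy $\varepsilon$ is a factor $\varepsilon^{-2}$ in the support size. This factor arises when one samples from an optimal strategy~\cite{Alt94,LY94}, and again when one sparsifies a graph or a sum of positive semidefinite matrices~\cite{BSS12,CHS16}. It is unavoidable for general games~\cite{KY15} and for graph cuts~\cite{ACK16}. At the other extreme, a payoff that is linear in the $n$ protection probabilities can be reproduced exactly with $n+1$ allocations, by Carath\'eodory's theorem. We show that vertex coverage payoffs lie strictly between these two cases.

\subsection{The problem and our results}

The \emph{Randomized Max-Vertex-Coverage Interdiction} (RMVCI) problem was introduced by Wang and Wang~\cite{WW26}. An instance consists of an edge-weighted graph and two matroids on its $n$ vertices. The leader announces a distribution over the independent sets of the first matroid and protects a set drawn from it. The follower, who knows the distribution but not the draw, attacks an independent set of the second matroid. The leader loses the weight of each edge that has an attacked, unprotected endpoint.

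The main theorem of~\cite{WW26} produces, in polynomial time, a strategy with approximation ratio $2$ and support size at most $n+1$. Both numbers come from one step, which replaces the payoff by a linear surrogate that ignores the correlation between the endpoints of an edge. This leads us to ask how far the ratio can be improved for a given support size, when running time is not restricted.

Let $\rho(n,s)$ be the best ratio that strategies of support size at most $s$ can guarantee on all instances with at most $n$ vertices. We prove that, for an absolute constant $c>0$,
\[
\rho(n,s)=1+\Theta\bigl((n/s)^{3/2}\bigr)\qquad\text{whenever } n\le s\le cn^2 .
\]
In particular, with support size $n+1$ the ratio stays bounded away from $1$ as $n$ grows, regardless of computational power. On the other hand, every fixed ratio above $1$ is attained by some strategy of support size $O(n)$.

The exponent can be seen in our lower-bound instances. The graph is $D$-regular, and the leader can protect all but two vertices. It pays to leave two adjacent vertices exposed, because the edge between them can be lost only once. This saving is a $\Theta(1/D)$ fraction of the payoff. If the leader uses only a small constant fraction of the edges, the follower can exploit the irregularity of the chosen edges and cancel an $\Omega(1/\sqrt D)$ fraction of the saving. Accuracy of order $D^{-3/2}$ thus requires $\Omega(nD)$ sets.

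The matching upper bound must handle arbitrary weights and exposed sets of arbitrary size. We remove sets from the support in rounds. Each round preserves exactly all marginal probabilities, together with the joint probabilities of a selected family of vertex pairs. The remaining pairs are controlled by a new matrix partial coloring bound.

\paragraph{Our contributions.}
\begin{itemize}
\item For $n\le s\le cn^2$, we construct unit-weight instances in which every strategy of support size at most $s$ has ratio at least $1+c(n/s)^{3/2}$. For $s\le cn^{5/3}$, both matroids can be taken uniform (Theorem~\ref{thm:lower}).

\item For $0<\varepsilon\le1$, we show that every strategy has a reweighting on at most $80n\varepsilon^{-2/3}$ sets that has the same marginals and preserves the payoff of every attack within a factor $1\pm\varepsilon$ (Theorem~\ref{thm:upper}). This uses no property of the two matroids.

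\item As the main tool, we prove a partial coloring bound for symmetric matrices in terms of the operator norm of their entrywise Euclidean norms (Proposition~\ref{prop:coloring}).

\item We conclude that, for $0<\varepsilon\le1$, ratio $1+\varepsilon$ requires support size $\Theta(\min\{n\varepsilon^{-2/3},n^2\})$ in the worst case (Corollary~\ref{cor:main}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} fixes notation, and Section~\ref{sec:framework} proves the partial coloring bound. Section~\ref{sec:follower}, which is independent of Section~\ref{sec:framework}, shows how the follower exploits a sparse strategy. Section~\ref{sec:leader} gives the matching construction for the leader, and Section~\ref{sec:discussion} lists open questions.

\subsection{Related work}

The closest work is that of Wang and Wang~\cite{WW26}, from which we take the model and the linear surrogate. The best ratio achievable in polynomial time is a separate question from ours. If the leader has a cardinality constraint and the follower may attack every vertex, RMVCI amounts to choosing a given number of vertices that touch as little edge weight as possible. For that problem, Gandhi and Kortsarz~\cite{GK15} showed that the factor $2$ is optimal under the Small Set Expansion Conjecture.

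\paragraph{Sparse mixed strategies.}
Alth\"ofer~\cite{Alt94} and Lipton and Young~\cite{LY94} showed that, for payoffs in $[0,1]$, a mixture of $O(\varepsilon^{-2}\log N)$ pure strategies achieves additive error $\varepsilon$ against an opponent with $N$ pure strategies. Klein and Young~\cite{KY15} proved lower bounds with the same dependence on $\varepsilon$ using random games. In RMVCI the follower can have $2^n$ pure strategies, and we ask for a multiplicative guarantee.

\paragraph{Matrix sparsification and discrepancy.}
Batson, Spielman, and Srivastava~\cite{BSS12} constructed spectral sparsifiers with $O(n\varepsilon^{-2})$ edges, and de Carli Silva, Harvey, and Sato~\cite{CHS16} extended this to sums of positive semidefinite matrices. The latter result implies support size $O(n\varepsilon^{-2})$ for RMVCI, as we explain in Section~\ref{sec:generic}. Together with Carath\'eodory's theorem, this is the best bound that we know how to derive from earlier work.

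Sparsification by repeated partial coloring is due to Reis and Rothvoss~\cite{RR20}. The deterministic walk in Section~\ref{sec:framework} is that of Lau, Wang, and Zhou~\cite{LWZ24}, who built on Pesenti and Vladu~\cite{PV23} and on the potential functions of~\cite{BSS12,ALO15}. The new ingredients here are a nuclear-norm estimate for the second-order term of this walk and the choice of pairs to preserve exactly.

\paragraph{Cuts and eigenvalues.}
The follower's attack is a signed, weighted variant of the local rounding by which Shearer~\cite{She92} found large cuts in triangle-free graphs. We apply it to the bipartite Ramanujan graphs of Marcus, Spielman, and Srivastava~\cite{MSS15}, which are built from $2$-lifts as proposed by Bilu and Linial~\cite{BL06}, and to the triangle-free graphs of Alon~\cite{Alo94}.

\section{Preliminaries and problem formulation}\label{sec:model}

\paragraph{The game.}
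Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices with edge weights $w_{uv}\ge0$. We set $w_{uv}=0$ if $uv\notin E$, and write $W=(w_{uv})$ and $d_v=\sum_u w_{uv}$. For $X\subseteq V$, let $E(X)$ be the set of edges with both endpoints in $X$. The weight covered by $X$ is
\[
w(X)=\sum_{v\in X}d_v-\sum_{uv\in E(X)}w_{uv}.
\]
The leader and the follower have matroids $\mathcal M_l=(V,\mathcal I_l)$ and $\mathcal M_f=(V,\mathcal I_f)$. In a \emph{uniform} matroid of rank $r$, the independent sets are those of size at most $r$. A \emph{partition} matroid imposes one such bound on each class of a partition of $V$.

A \emph{strategy} is a distribution $\pi$ on $\mathcal I_l$. For $S\sim\pi$, we call $T=V\setminus S$ the \emph{exposed set} and put
\[
p_v=\Pr[v\in T],\qquad p_{uv}=\Pr[u,v\in T],\qquad p(X)=\sum_{v\in X}p_v .
\]
The numbers $p_v$ are the \emph{marginals} of $\pi$. The payoff of an attack $A\subseteq V$ is
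\begin{equation}\label{eq:payoff}
F_\pi(A)=\Ex\, w(A\cap T)=L_\pi(A)-\sum_{uv\in E(A)}w_{uv}p_{uv},
\qquad\text{where } L_\pi(A)=\sum_{v\in A}d_vp_v .
\end{equation}
The function $L_\pi$ is the surrogate of~\cite{WW26}. It counts every covered edge once or twice, so
\begin{equation}\label{eq:surrogate}
F_\pi(A)\le L_\pi(A)\le 2F_\pi(A).
\end{equation}
The \emph{value} of $\pi$ is $\val(\pi)=\max_{A\in\mathcal I_f}F_\pi(A)$, and $\OPT=\min_\pi\val(\pi)$. We define $\rho(n,s)$ as the least $\rho$ such that every instance with at most $n$ vertices has a strategy $\pi$ with $|\supp\pi|\le s$ and $\val(\pi)\le\rho\cdot\OPT$. In this notation, \cite[Theorem~2]{WW26} gives $\rho(n,n+1)\le2$.

\paragraph{Norms.}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. If $|X_{uv}|\le Y_{uv}$ for all $u,v$, then $\|X\|\le\|Y\|$. The \emph{nuclear norm} $\|\Lambda\|_*$ of a linear map between Euclidean spaces is the sum of its singular values. It satisfies the triangle inequality and does not increase when $\Lambda$ is restricted to a subspace. Hence every subspace of dimension $k\ge1$ contains a unit vector whose image has length at most $\|\Lambda\|_*/k$.

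\section{A Partial Coloring Framework for Sums of Matrices}\label{sec:framework}

To shorten a sum of $m$ terms, one can multiply the $i$th term by $1+x_i$, where $x\in[-1,1]^m$ has many coordinates equal to $-1$. Quantities that must be preserved exactly confine $x$ to a subspace, and the remaining error is a signed sum of matrices. The following proposition bounds this error.

\begin{proposition}\label{prop:coloring}
Let $B_1,\dots,B_m$ be real symmetric $n\times n$ matrices, and define the matrix $\Sigma$ by
\[
\Sigma_{uv}=\Bigl(\sum_{i=1}^m B_i(u,v)^2\Bigr)^{1/2}.
\]
Suppose that $\|\Sigma\|\le\kappa$, where $\kappa>0$. Then every subspace $H\subseteq\R^m$ contains a point $x\in[-1,1]^m$ that has at least $\dim H-m/4-2$ coordinates in $\{-1,1\}$ and satisfies
\[
\Bigl\|\sum_{i=1}^m x_iB_i\Bigr\|\le16\,\kappa\sqrt{2n/m}.
\]
\end{proposition}

\begin{proof}
Replace each $B_i$ by the block matrix $\diag(B_i,-B_i)$ of order $N=2n$. This leaves $\|\Sigma\|$ unchanged, and it now suffices to bound the largest eigenvalue of $B(x):=\sum_i x_iB_i$. Put $\gamma=4\kappa/\sqrt m$ and
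\[
\Phi(x)=\min_{\ell>\lambda_{\max}(B(x))}\Bigl[\ell+\gamma^2\tr\bigl(\ell I-B(x)\bigr)^{-1}\Bigr].
\]
The minimum is attained because the bracket tends to infinity at both ends of the range. We have $\Phi(x)\ge\lambda_{\max}(B(x))$ and $\Phi(0)=2\gamma\sqrt N$.

We walk in $H\cap[-1,1]^m$, starting at $0$. Call a coordinate \emph{frozen} if it equals $\pm1$, and suppose that the current point $x$ has fewer than $\dim H-m/4-2$ frozen coordinates. Let $\ell$ attain $\Phi(x)$, and let $R=(\ell I-B(x))^{-1}\succ0$. The derivative with respect to $\ell$ vanishes, which gives
\begin{equation}\label{eq:resolvent}
\tr R^2=\gamma^{-2},\qquad\text{and hence}\qquad \|R\|\le\gamma^{-1},\qquad \tr R\le\gamma^{-1}\sqrt N .
\end{equation}

\emph{Choosing a direction.}
Consider the linear map $\Lambda(y)=R^{1/2}B(y)R$ from $\R^m$ to the space of matrices with the Frobenius norm. With $b_{uv}=(B_i(u,v))_{i\le m}\in\R^m$, we have
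\[
\Lambda(y)=\sum_{u,v}\langle b_{uv},y\rangle\,(R^{1/2}e_u)(Re_v)^{\top}.
\]
Put $f_u=\|R^{1/2}e_u\|_2$ and $g_v=\|Re_v\|_2$. The term indexed by $(u,v)$ is a map of rank at most one, with nuclear norm $\Sigma_{uv}f_ug_v$. Therefore
\begin{equation}\label{eq:nuclear}
\|\Lambda\|_*\le f^{\top}\Sigma g\le\kappa\,(\tr R)^{1/2}(\tr R^2)^{1/2}\le\kappa N^{1/4}\gamma^{-3/2}.
\end{equation}
Let $H'$ consist of those $y\in H$ that vanish on the frozen coordinates and satisfy $\langle x,y\rangle=0$ and $\tr(RB(y)R)=0$. Then $\dim H'>m/4$. By~\eqref{eq:nuclear}, there is a unit vector $y\in H'$ for which $Y=B(y)$ satisfies
\begin{equation}\label{eq:second}
\tr(RYRYR)=\|\Lambda(y)\|_F^2\le\frac{16\kappa^2\sqrt N}{m^2\gamma^3}=\frac{\sqrt N}{\gamma m}.
\end{equation}

\emph{Taking a step.}
By Cauchy--Schwarz, $|Y_{uv}|\le\Sigma_{uv}$, so $\|Y\|\le\kappa$. Let $t$ be the largest number in $(0,2/\sqrt m\,]$ with $x+ty\in[-1,1]^m$. By~\eqref{eq:resolvent}, the symmetric matrix $M=tR^{1/2}YR^{1/2}$ has norm at most $t\kappa/\gamma\le1/2$. Thus
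\[
\ell I-B(x+ty)=R^{-1/2}(I-M)R^{-1/2}\succ0
\qquad\text{and}\qquad
(I-M)^{-1}\preceq I+M+2M^2 .
\]
Using the same $\ell$ in the definition of $\Phi(x+ty)$, and then~\eqref{eq:second}, we obtain
\[
\Phi(x+ty)\le\Phi(x)+\gamma^2t\tr(RYR)+2\gamma^2t^2\tr(RYRYR)
\le\Phi(x)+\frac{2\gamma\sqrt N}{m}\,t^2 .
\]
We move to $x+ty$.

\emph{Termination.}
Since $y\perp x$, each step increases $\|x\|_2^2$ by $t^2$. The squared step lengths therefore sum to at most $m$. Each step has length $2/\sqrt m$ or freezes a new coordinate, so after at most $m^2/4+m$ steps the required number of coordinates is frozen. At that point
\[
\lambda_{\max}(B(x))\le\Phi(x)\le\Phi(0)+2\gamma\sqrt N=4\gamma\sqrt N=16\,\kappa\sqrt{2n/m}.\qedhere
\]
\end{proof}

The partial coloring theorems of~\cite{RR20,LWZ24} give error $O(\sqrt{n/m})$ under the hypothesis $\sum_i(B_i^2)^{1/2}\preceq I$. The hypothesis of Proposition~\ref{prop:coloring} has the advantage that $\|\Sigma\|$ can be reduced one entry at a time, at the cost of one linear constraint per entry. In Section~\ref{sec:leader} this yields $\kappa=O(n/m)$, and hence error $O((n/m)^{3/2})$.

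\section{The follower's response to sparse strategies}\label{sec:follower}

This section proves the lower bound. We first describe the instances and a good strategy with large support, and then construct an attack against any strategy with small support.

\subsection{Instances with two exposed vertices}

A \emph{pair instance} consists of a $D$-regular graph on $n$ vertices with unit weights, the uniform matroid of rank $n-2$ for the leader, and any matroid for the follower. Enlarging each protected set to size $n-2$ increases neither the support size nor any payoff. We may therefore assume that exactly two vertices are exposed. Then $p_{uv}=\Pr[T=\{u,v\}]$ and $p(V)=2$, and~\eqref{eq:payoff} becomes
\begin{equation}\label{eq:pair}
F_\pi(A)=D\,p(A)-\sum_{uv\in E(A)}p_{uv}.
\end{equation}
The \emph{sign vector} of a set $A$ is the vector that equals $1$ on $A$ and $-1$ elsewhere.

\begin{lemma}\label{lem:dense}
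Consider a pair instance in which every base of $\mathcal M_f$ has size $n/2$ and has a sign vector $a$ with $a^{\top}Wa\ge-\lambda n$. Then
\[
\OPT\le D-\frac14+\frac{\lambda}{4D}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ expose a uniformly random edge, so that $p_v=2/n$ for every vertex and $p_{uv}=2/(nD)$ for every edge. Since $F_\pi$ is monotone, the follower may be assumed to attack a base $A$. Then $p(A)=1$. The sign vector $a$ is orthogonal to the all-ones vector $\mathbf 1$, so
\[
|E(A)|=\tfrac18(\mathbf 1+a)^{\top}W(\mathbf 1+a)=\tfrac18\bigl(nD+a^{\top}Wa\bigr)\ge\tfrac n8(D-\lambda).
\]
Substituting into~\eqref{eq:pair} proves the claim.
\end{proof}

\subsection{An attack based on local rounding}

The next lemma finds a sign pattern that is negatively correlated with given edge weights. Its guarantee involves Euclidean norms, so it is stronger when the weight lies on few edges.

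\begin{lemma}\label{lem:signs}
Let $G_0=(V_0,E_0)$ be a simple triangle-free graph. Let $Z$ be a real symmetric matrix with $Z_{uv}=0$ whenever $uv\notin E_0$, and let $Z_v$ denote its row at $v$. Then some $y\in\{-1,1\}^{V_0}$ satisfies
\[
Q(y):=\sum_{uv\in E_0}Z_{uv}y_uy_v\le-\frac15\sum_{v\in V_0}\|Z_v\|_2 .
\]
\end{lemma}

\begin{proof}
Since $Q$ is multilinear, it suffices to find such a point in $[-1,1]^{V_0}$. Let $\xi_v$, $v\in V_0$, be independent random variables that take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put
\[
h_v=\sum_u Z_{uv}\xi_u,\qquad \eta_v=\mathbf 1[\xi_v=0]\,\sgn(h_v),\qquad y_v=\xi_v-\eta_v\in[-1,1],
\]
where $\sgn(0)=0$. Fix an edge $uv$. Clearly $\Ex[\xi_u\xi_v]=0$. The vertices $u$ and $v$ have no common neighbor, so conditionally on $\xi_u=\xi_v=0$, the variables $h_u$ and $h_v$ are independent and symmetric. Hence $\Ex[\eta_u\eta_v]=0$. Only the mixed terms of $Q$ remain, and since $h_v$ is independent of $\xi_v$,
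\[
\Ex\,Q(y)=-\sum_v\Ex[\eta_vh_v]=-\frac12\sum_v\Ex|h_v| .
\]
Direct expansion gives $\Ex h_v^2=\frac12\|Z_v\|_2^2$ and $\Ex h_v^4\le\frac34\|Z_v\|_2^4$. H\"older's inequality, in the form $(\Ex h_v^2)^3\le(\Ex|h_v|)^2\,\Ex h_v^4$, then gives $\Ex|h_v|\ge\|Z_v\|_2/\sqrt6$. The lemma follows because $2\sqrt6<5$.
\end{proof}

To turn a sign pattern into a feasible attack, we use $2$-lifts. Given signs $\sigma_{uv}\in\{-1,1\}$ on the edges of $G_0$, the corresponding \emph{$2$-lift} has vertex set $V_0\times\{-1,1\}$. It joins $(u,i)$ to $(v,j)$ exactly when $uv\in E_0$ and $ij=\sigma_{uv}$, so each edge of $G_0$ has two lifted edges. A \emph{transversal} is a set of the form $A_y=\{(v,y_v):v\in V_0\}$ with $y\in\{-1,1\}^{V_0}$.

\begin{lemma}\label{lem:sparse}
Consider a pair instance on $n$ vertices with $D\ge2$, whose graph is a $2$-lift of a triangle-free graph $G_0=(V_0,E_0)$. Suppose that $\mathcal I_f$ contains all transversals and all sets of at most $n/4$ vertices. If $s\ge n$, then every strategy $\pi$ with $|\supp\pi|\le s$ satisfies
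\[
\val(\pi)\ge D-\frac14+\frac1{320}\sqrt{\frac ns}.
\]
\end{lemma}

\begin{proof}
For $uv\in E_0$, let $P_{uv}$ be the probability that $T$ is one of the two lifted edges of $uv$, and put $Z_{uv}=\sigma_{uv}P_{uv}$. All other entries of $Z$ are zero. Let $\mu=\sum_{uv\in E_0}P_{uv}\le1$ be the probability that $T$ is an edge.

The transversals $A_y$ and $A_{-y}$ partition $V$. If $y_uy_v=\sigma_{uv}$, then one lifted edge of $uv$ lies in $A_y$ and the other lies in $A_{-y}$. Otherwise both lifted edges cross the partition. By~\eqref{eq:pair},
\[
\frac{F_\pi(A_y)+F_\pi(A_{-y})}2
=D-\frac12\sum_{uv\in E_0}P_{uv}\,\frac{1+\sigma_{uv}y_uy_v}{2}
=D-\frac\mu4-\frac{Q(y)}4 .
\]
Both attacks are feasible, so Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:attack}
\val(\pi)\ge D-\frac14+\frac{1-\mu}4+\frac1{20}\sum_{v\in V_0}\|Z_v\|_2 .
\end{equation}
If $\mu\le7/8$, the claim follows, since $(1-\mu)/4\ge1/32$ and $s\ge n$. Assume that $\mu>7/8$.

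Let $U$ be the set of $v\in V_0$ for which $Z_v$ has more than $16s/n$ nonzero entries. The matrix $Z$ has at most $2s$ nonzero entries, so $|U|\le n/8$. Thus $\widehat U=U\times\{-1,1\}$ is a feasible attack. If $p(\widehat U)\ge3/2$, then $F_\pi(\widehat U)\ge3D/2-1\ge D$, and the claim follows again.

In the remaining case, $p(V\setminus\widehat U)>1/2$. Now $p(V\setminus\widehat U)$ is the expectation of $|T\setminus\widehat U|$. Outcomes in which $T$ is an edge contribute $\sum_{v\notin U}\|Z_v\|_1$ to this expectation, and the other outcomes contribute at most $2(1-\mu)<1/4$. Hence $\sum_{v\notin U}\|Z_v\|_1\ge1/4$, and Cauchy--Schwarz gives
\[
\sum_{v\in V_0}\|Z_v\|_2\ge\sum_{v\notin U}\frac{\|Z_v\|_1}{\sqrt{16s/n}}\ge\frac1{16}\sqrt{\frac ns}.
\]
Substituting into~\eqref{eq:attack} completes the proof.
\end{proof}

\subsection{The lower bound}

We use two known families of simple graphs.
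\begin{enumerate}
\item[(G1)] For every $D\ge3$, there is an infinite sequence of $D$-regular bipartite graphs that starts with $K_{D,D}$ and in which each graph is a $2$-lift of its predecessor. In each of them, all adjacency eigenvalues except one copy each of $D$ and $-D$ have absolute value at most $2\sqrt{D-1}$ \cite[Theorem~5.5 and its proof]{MSS15}.

\item[(G2)] For every $k\ge2$ not divisible by $3$, there is a triangle-free graph on $2^{3k}$ vertices that is regular of degree $D_k=2^{k-1}(2^{k-1}-1)$. Its least adjacency eigenvalue is at least $-\beta\sqrt{D_k}$, where $\beta\ge2$ is an absolute constant~\cite{Alo94}.
\end{enumerate}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $n\ge2$ and $s$ with $n\le s\le cn^2$, there is a unit-weight instance with at most $n$ vertices and $\OPT>0$ in which every strategy of support size at most $s$ has value at least
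\[
\bigl(1+c\,(n/s)^{3/2}\bigr)\OPT .
\]
The graph is bipartite, $\mathcal M_l$ is uniform, and $\mathcal M_f$ is a partition matroid with two classes. If $s\le cn^{5/3}$, the same bound holds for a unit-weight instance with a triangle-free graph and two uniform matroids.
\end{theorem}

\begin{proof}
Put $D^*=(250\beta)^2s/n$. In each of the two cases we construct a pair instance with $n'\in[n/2,n]$ vertices and degree $D\in[D^*,32D^*]$ that satisfies the hypotheses of Lemma~\ref{lem:dense}, with $\lambda=\beta\sqrt D$, and those of Lemma~\ref{lem:sparse}. For such an instance,
\[
\OPT\le D-\frac14+\frac{\beta}{4\sqrt D}\le D-\frac14+\frac1{1000}\sqrt{\frac ns}\le D .
\]
Also $\OPT\ge D-1>0$, since one of two complementary transversals has $p(A)\ge1$. Every strategy $\pi$ of support size at most $s$ satisfies
\[
\val(\pi)\ge D-\frac14+\frac1{320}\sqrt{\frac{n'}s}\ge D-\frac14+\frac1{500}\sqrt{\frac ns}.
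\]
Consequently
\[
\frac{\val(\pi)}{\OPT}\ge1+\frac{\sqrt{n/s}}{1000D}\ge1+\frac{(n/s)^{3/2}}{32000\,(250\beta)^2},
\]
which is the required bound for small enough $c$. It remains to give the constructions.

First suppose that $s\le cn^2$. Let $D=\lceil D^*\rceil$. For small enough $c$ we have $4D\le n$, so the sequence in (G1) contains a graph other than $K_{D,D}$ with $n'\in[n/2,n]$ vertices. This graph is a $2$-lift of a bipartite graph, and $4$ divides $n'$. Let the follower attack at most $n'/4$ vertices on each side. A transversal contains exactly half of each side, so the hypotheses of Lemma~\ref{lem:sparse} hold. The sign vector $a$ of a base sums to zero on each side, and is thus orthogonal to the eigenvectors for $D$ and $-D$. Hence $a^{\top}Wa\ge-2\sqrt D\,n'$, as Lemma~\ref{lem:dense} requires.

Now suppose that $s\le cn^{5/3}$. Since $4^k/8\le D_k\le4^k/4$, consecutive degrees in (G2) differ by a factor of at most $32$. We may therefore choose $k$ with $D=D_k\in[D^*,32D^*]$. The corresponding graph has
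\[
2^{3k}\le(8D)^{3/2}=O\bigl((s/n)^{3/2}\bigr)=O(c^{3/2}n)
\]
vertices, which is at most $n/2$ for small enough $c$. Take the largest even number of disjoint copies that together have at most $n$ vertices. Their union has $n'\ge n/2$ vertices. It is the $2$-lift, with all signs positive, of the union of half of the copies, and its least eigenvalue is at least $-\beta\sqrt D$. With $\mathcal M_f$ uniform of rank $n'/2$, the hypotheses of both lemmas hold.
\end{proof}

Complete graphs account for the two ends of the range of $s$.

\begin{proposition}\label{prop:ends}
Let $G=K_n$ with unit weights, and let both matroids be uniform.
\begin{enumerate}
\item[(a)] If the leader has rank $n-1$ and the follower has rank $1$, then every strategy of support size at most $s$ has value at least $(n/s)\OPT$.
\item[(b)] If $n\ge3$, the leader has rank $n-2$, and the follower has rank $2$, then every optimal strategy has support size at least $\binom n2$.
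\end{enumerate}
\end{proposition}

\begin{proof}
In (a), we have $\val(\pi)=(n-1)\max_vp_v$ and $\OPT=(n-1)/n$. Some set in the support has probability at least $1/s$, and it leaves a vertex exposed.

In (b), we may assume that exactly two vertices are exposed. The average over all pairs of
\[
F_\pi(\{u,v\})=(n-1)(p_u+p_v)-p_{uv}
\]
does not depend on $\pi$, and the uniform strategy gives all pairs the same payoff. An optimal strategy must therefore give every pair the payoff $\OPT$. Summing these equations over $v\ne u$ yields
\[
\bigl((n-1)(n-2)-1\bigr)p_u+2(n-1)=(n-1)\OPT .
\]
So all $p_u$ are equal. It follows that all $p_{uv}$ are equal, and hence positive.
\end{proof}

\section{The leader's sparsification problem}\label{sec:leader}

We now show that the instances of Section~\ref{sec:follower} are the worst possible up to a constant factor. We only reweight sets that a given strategy already uses, so feasibility for the leader is automatic.

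\subsection{Two generic bounds and their limitations}\label{sec:generic}

By~\eqref{eq:payoff}, all payoffs are determined by the numbers $p_v$ for $v\in V$ and $p_{uv}$ for $uv\in E$. Carath\'eodory's theorem thus gives an optimal strategy with
\begin{equation}\label{eq:caratheodory}
|\supp\pi|\le n+|E|+1\le n^2 .
\end{equation}
By Proposition~\ref{prop:ends}(b), the first bound is tight up to an additive $n+1$ on complete graphs.

Alternatively, for a fixed $T$, the quantity $w(A\cap T)$ is a quadratic form in the incidence vector of $A$. Its matrix is obtained from $\diag(d)-W/2\succeq0$ by setting the rows and columns outside $T$ to zero, and so it is positive semidefinite. Applying~\cite[Corollary~16 of the arXiv version]{CHS16} to these matrices gives ratio $1+\varepsilon$ with $O(n\varepsilon^{-2})$ sets.

The first approach preserves the joint probability on every edge exactly, and the second approximates all of them. Both give only $O(n^2)$ on dense graphs when $\varepsilon=n^{-1/2}$, where the correct answer is of order $n^{4/3}$. We gain by treating the two kinds of pairs differently: those whose joint probability is sensitive to reweighting are preserved, and the others are approximated.

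\subsection{One round of sparsification}

\begin{lemma}\label{lem:round}
Let $\pi$ be a strategy of support size $m\ge16n$. There is a strategy $\pi'$ with the same marginals such that $\supp\pi'\subseteq\supp\pi$, $|\supp\pi'|\le7m/8$, and
\[
|F_{\pi'}(A)-F_\pi(A)|\le64\,(n/m)^{3/2}L_\pi(A)\qquad\forall A\subseteq V .
\]
\end{lemma}

\begin{proof}
Let $T_1,\dots,T_m$ be the exposed sets, with probabilities $\pi_1,\dots,\pi_m>0$. Define the \emph{share} of $T_i$ in the vertex $v$ by
\[
\theta_{iv}=\begin{cases}\pi_i/p_v&\text{if }v\in T_i,\\0&\text{otherwise,}\end{cases}
\qquad\text{and put}\qquad \tau_i=\sum_v\theta_{iv}.
\]
The shares in each vertex sum to at most $1$, so $\sum_i\tau_i\le n$. Hence all but at most $m/8$ indices belong to $J=\{i:\tau_i\le8n/m\}$.

For distinct vertices $u,v$, put $C_{uv}=\sum_{i\in J}\theta_{iu}\theta_{iv}$. Call the pair $\{u,v\}$ \emph{heavy} if $C_{uv}>32n^2/m^2$, and \emph{light} otherwise. Since
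\[
\sum_{\{u,v\}}C_{uv}\le\frac12\sum_{i\in J}\tau_i^2\le\frac{4n^2}m,
\]
there are at most $m/8$ heavy pairs. Let $H\subseteq\R^m$ be the subspace defined by
\begin{align*}
x_i&=0\quad\forall i\notin J,
&\sum_{i}x_i\pi_i&=0,\\
\sum_{i:\,v\in T_i}x_i\pi_i&=0\quad\forall v\in V,
&\sum_{i:\,u,v\in T_i}x_i\pi_i&=0\quad\text{for all heavy }\{u,v\}.
\end{align*}
Then $\dim H\ge3m/4-n-1$.

Let $\overline W$ have entries $\overline w_{uv}=w_{uv}/\sqrt{d_ud_v}$ where $w_{uv}>0$, and zero entries elsewhere. We have $\|\overline W\|\le1$, because $2|z_uz_v|/\sqrt{d_ud_v}\le z_u^2/d_u+z_v^2/d_v$ for all real $z_u,z_v$. Define symmetric matrices $B_1,\dots,B_m$ by
\[
B_i(u,v)=\begin{cases}\overline w_{uv}\sqrt{\theta_{iu}\theta_{iv}}&\text{if $i\in J$ and $\{u,v\}$ is a light pair,}\\0&\text{otherwise.}\end{cases}
\]
The matrix $\Sigma$ of Proposition~\ref{prop:coloring} equals $\overline w_{uv}\sqrt{C_{uv}}$ on light pairs and vanishes elsewhere. It is therefore entrywise at most $\kappa\overline W$, where $\kappa=\sqrt{32}\,n/m$, and so $\|\Sigma\|\le\kappa$. The proposition gives $x\in H\cap[-1,1]^m$ with
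\begin{equation}\label{eq:round}
\Bigl\|\sum_ix_iB_i\Bigr\|\le128\,(n/m)^{3/2}
\end{equation}
and with at least $m/2-n-3\ge m/4$ coordinates in $\{-1,1\}$. After replacing $x$ by $-x$ if necessary, at least $m/8$ coordinates equal $-1$.

Set $\pi'_i=(1+x_i)\pi_i$. Since $x\in H$, this is a probability distribution with the same marginals as $\pi$, and its joint probabilities satisfy $p'_{uv}=p_{uv}$ on all heavy pairs. Its support size is at most $7m/8$.

Fix $A\subseteq V$. Let $z_v=\sqrt{d_vp_v}$ for $v\in A$ and $z_v=0$ otherwise, so that $\|z\|_2^2=L_\pi(A)$. For $i\in J$ and a light pair $\{u,v\}\subseteq A$,
\[
z_uz_vB_i(u,v)=w_{uv}\,\pi_i\,\mathbf 1[u,v\in T_i].
\]
Since $x$ vanishes outside $J$ and heavy pairs are unchanged, it follows that
\[
z^{\top}\Bigl(\sum_ix_iB_i\Bigr)z=2\sum_{uv\in E(A)}w_{uv}(p'_{uv}-p_{uv})=2\bigl(F_\pi(A)-F_{\pi'}(A)\bigr),
\]
where the last equality uses~\eqref{eq:payoff} and $L_{\pi'}=L_\pi$. Together with~\eqref{eq:round}, this proves the lemma.
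\end{proof}

\subsection{The optimal trade-off}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1$. For every instance on $n$ vertices and every strategy $\pi$, there is a strategy $\widetilde\pi$ with the same marginals such that $\supp\widetilde\pi\subseteq\supp\pi$, $|\supp\widetilde\pi|\le80n\varepsilon^{-2/3}$, and
\[
(1-\varepsilon)F_\pi(A)\le F_{\widetilde\pi}(A)\le(1+\varepsilon)F_\pi(A)\qquad\forall A\subseteq V .
\]
In particular, some strategy of support size at most $80n\varepsilon^{-2/3}$ has value at most $(1+\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
Put $s=80n\varepsilon^{-2/3}\ge16n$, and apply Lemma~\ref{lem:round} as long as the support size exceeds $s$. The marginals, and hence the function $L_\pi$, never change. Number the rounds backwards from $j=0$. Round $j$ then starts with more than $(8/7)^js$ sets. The final strategy $\widetilde\pi$ therefore satisfies
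\[
|F_{\widetilde\pi}(A)-F_\pi(A)|\le64\Bigl(\frac ns\Bigr)^{3/2}L_\pi(A)\sum_{j\ge0}\Bigl(\frac78\Bigr)^{3j/2}
\le353\Bigl(\frac ns\Bigr)^{3/2}L_\pi(A).
\]
By~\eqref{eq:surrogate} and the inequality $706<80^{3/2}$, this is at most $\varepsilon F_\pi(A)$. For the last assertion, take $\pi$ optimal.
\end{proof}

The reweighting is constructive. If $\pi$ is given as a list of $m$ sets, it takes $O(m^2)$ steps of the walk in Proposition~\ref{prop:coloring}. Each step requires a one-variable convex minimization and standard matrix decompositions, which we have treated as exact. This does not provide the optimal strategy needed as input for the last assertion.

\begin{corollary}\label{cor:main}
Let $n\ge2$, and let $c$ be the constant of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] If $1\le s\le n$, then $n/s\le\rho(n,s)\le2(n+1)/s$.
\item[(b)] If $n\le s\le cn^2$, then $\rho(n,s)=1+\Theta((n/s)^{3/2})$.
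\item[(c)] If $0<\varepsilon\le1$, then the least $s$ with $\rho(n,s)\le1+\varepsilon$ is $\Theta(\min\{n\varepsilon^{-2/3},n^2\})$. For $\varepsilon\ge1/n$, this remains true when only unit weights and uniform matroids are allowed.
\end{enumerate}
All implied constants are absolute.
\end{corollary}

\begin{proof}
(a) The lower bound is Proposition~\ref{prop:ends}(a). For the upper bound, take the $2$-approximate strategy of~\cite[Theorem~2]{WW26}, which uses at most $n+1$ sets. Keep its $s$ most probable sets and renormalize. No probability, and hence no payoff, grows by a factor of more than $(n+1)/s$.

(b) The lower bound is Theorem~\ref{thm:lower}. For $s\ge80n$, Theorem~\ref{thm:upper} gives $\rho(n,s)\le1+(80n/s)^{3/2}$. For $n\le s<80n$, part (a) gives $\rho(n,s)\le\rho(n,n)\le3$.

(c) The upper bound follows from Theorem~\ref{thm:upper} and~\eqref{eq:caratheodory}. For the lower bound, put
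\[
s_0=\min\bigl\{\tfrac12(c/\varepsilon)^{2/3}n,\ cn^2\bigr\}.
\]
If $s_0\ge n$, then Theorem~\ref{thm:lower} gives $\rho(n,\lfloor s_0\rfloor)>1+\varepsilon$, so more than $s_0$ sets are needed. If $s_0<n$, then Proposition~\ref{prop:ends}(a) shows that at least $n/2>s_0/2$ sets are needed. For uniform matroids, the same argument applies with $cn^{5/3}$ in place of $cn^2$, and $n\varepsilon^{-2/3}\le n^{5/3}$ when $\varepsilon\ge1/n$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

The support bound $n+1$ of~\cite{WW26} is optimal up to a constant factor for every fixed ratio above $1$. As the ratio approaches $1$, the correlations that the linear surrogate discards force the support to grow as $\varepsilon^{-2/3}$, until it becomes quadratic in $n$ at $\varepsilon$ of order $n^{-3/2}$.

Three questions remain. First, for large $n$ our bounds place $\rho(n,n+1)$ between a constant slightly above $1$ and $2$, and they do not determine its value. Second, for two uniform matroids we know the correct order of the support size when $\varepsilon\ge1/n$ and when $\varepsilon=0$, but not throughout the range in between. Third, one may replace the graph by a hypergraph with edges of bounded size. The payoff is then a polynomial of higher degree, to which Proposition~\ref{prop:coloring} does not directly apply, and we do not know the optimal exponent.

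\begin{thebibliography}{99}

\bibitem{ACLK24}
S.~Afiouni, J.~\v{C}ern\'y, C.~K. Ling, and C.~Kroer.
Commitment to sparse strategies in two-player games.
arXiv:2412.14337, 2024.

\bibitem{ALO15}
Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia.
Spectral sparsification and regret minimization beyond matrix multiplicative updates.
In \emph{Proceedings of STOC}, 2015.

\bibitem{Alo94}
N.~Alon.
Explicit Ramsey graphs and orthonormal labelings.
\emph{Electronic Journal of Combinatorics}, 1:R12, 1994.

\bibitem{Alt94}
I.~Alth\"ofer.
On sparse approximations to randomized strategies and convex combinations.
\emph{Linear Algebra and its Applications}, 199:339--355, 1994.

\bibitem{ACK16}
A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~P. Woodruff, and Q.~Zhang.
On sketching quadratic forms.
In \emph{Proceedings of ITCS}, 2016.

\bibitem{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
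\emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem{BL06}
Y.~Bilu and N.~Linial.
Lifts, discrepancy and nearly optimal spectral gap.
\emph{Combinatorica}, 26(5):495--519, 2006.

\bibitem{CHS16}
M.~K. de~Carli Silva, N.~J.~A. Harvey, and C.~M. Sato.
Sparse sums of positive semidefinite matrices.
\emph{ACM Transactions on Algorithms}, 12(1), 2016. arXiv:1107.0088.

\bibitem{GK15}
R.~Gandhi and G.~Kortsarz.
On set expansion problems and the small set expansion conjecture.
\emph{Discrete Applied Mathematics}, 194:93--101, 2015.

\bibitem{KY15}
P.~Klein and N.~E. Young.
On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms.
\emph{SIAM Journal on Computing}, 44(4):1154--1172, 2015.

\bibitem{LWZ24}
L.~C. Lau, R.~Wang, and H.~Zhou.
Spectral sparsification by deterministic discrepancy walk.
arXiv:2408.06146, 2024.

\bibitem{LY94}
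R.~J. Lipton and N.~E. Young.
Simple strategies for large zero-sum games with applications to complexity theory.
In \emph{Proceedings of STOC}, 1994.

\bibitem{MSS15}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families I: Bipartite Ramanujan graphs of all degrees.
\emph{Annals of Mathematics}, 182(1):307--325, 2015. arXiv:1304.4132.

\bibitem{PV23}
L.~Pesenti and A.~Vladu.
Discrepancy minimization via regularization.
In \emph{Proceedings of SODA}, 2023.

\bibitem{RR20}
V.~Reis and T.~Rothvoss.
Linear size sparsifier and the geometry of the operator norm ball.
In \emph{Proceedings of SODA}, 2020.

\bibitem{She92}
J.~B. Shearer.
A note on bipartite subgraphs of triangle-free graphs.
\emph{Random Structures \& Algorithms}, 3(2):223--226, 1992.

\bibitem{WW26}
C.~Wang and C.~Wang.
Randomized max-vertex-coverage interdiction under matroid constraints.
arXiv:2605.10526, 2026.

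\end{thebibliography}

\end{document}
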